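# From Byzantine Robustness Back to Inexact Gradients: Equivalence without Identities, Error Reduction with Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Byzantine-robust distributed optimization reduces to optimization with inexact gradients: a fraction $\rho$ of adversarial clients causes a squared gradient error proportional to $\rho$ in every round. We determine what this reduction loses, for deterministic servers with many clients, finite-precision messages and heterogeneity bounded in covariance.

If messages are anonymous, the two problems are equivalent, round for round and for every class of objectives, up to a constant factor in the error level. If the server knows who sent each message, the adversary has a single error budget for the whole run. On any class closed under mixtures, a method that finds stationary points in $Q$ queries at error level $\rho/k$ then yields a Byzantine-robust method with $O(kQ)$ rounds. Conversely, a robust method with $T$ rounds yields a $T$-query method at error level $\Omega(\rho/T)$. This characterizes the round complexity up to squaring.

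The two models differ even for smooth strongly convex problems. With identities, $\tilde O(\sqrt\kappa)$ rounds suffice under the condition that robust gradient descent already requires. Without them, $\kappa^{1/2+\Omega(1)}$ rounds can be necessary.

## 1 Introduction

In distributed learning, a server trains a model from gradients computed by clients that it does not control. Some of them may be faulty or malicious. The Byzantine model allows these clients to send anything, with full knowledge of the algorithm and the data.

The standard defense replaces the average of the gradients by a robust aggregate [BEGS17, AFG+23]. Gaucher, Dieuleveut and Hendrikx [GDH26] observed that this aggregate is an inexact gradient with an absolute and a relative error. Every inexact first-order method is therefore a robust method. They showed that this reduction attains the optimal asymptotic error, and remarked that one might have expected client identities to offer more.

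Their work leaves open whether the reduction also preserves the *number of rounds*. The question has become pressing, because Vasin and Gasnikov [VG26] proved that a constant relative error rules out Nesterov's rate for linear-span methods. Without a converse to the reduction, one cannot tell whether such a barrier comes from the adversary or from the abstraction. Identities are known to help against stochastic noise [AAL18, KHJ21], but here there is no noise to average out.

### Contributions and outline

**A stronger reduction.** In Section 2, we give an aggregation rule with memory. On every time window, its answers are inexact gradients of some function in the problem class. The error levels of disjoint windows sum to $O(\rho)$, apart from rounding. Consequently, the error level can be divided by $k$ at the cost of $O(k)$ restarts, whatever the number of clients.

**A converse.** In Section 3, we simulate Byzantine clients from an inexact oracle. For anonymous clients, this makes the reduction of [GDH26] an equivalence. For identified clients, it shows that our stronger reduction is optimal up to squaring the number of rounds.

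**Acceleration.** In Section 4, we separate the two models. With identities, we accelerate under the same robustness condition as gradient descent, both with and without a proxy loss. Under that condition, no anonymous server can do the same.

**Notations.** $\|\cdot\|$ is the Euclidean norm and $\mathrm{KL}$ is the relative entropy. A function is $L$-smooth if its gradient is $L$-Lipschitz. For a $\mu$-strongly convex $L$-smooth function, $\kappa=L/\mu$.

## 2 Setting and Reduction

### 2.1 Byzantine Robust Distributed Optimization

There are $n$ clients, of which $1\le f<n/2$ are Byzantine. Write $\rho=f/n$. The honest set $\mathcal H$ is fixed and unknown. Each honest client holds a $C^1$ loss $\mathcal L_i:\mathbb R^d\to\mathbb R$. Their average $\mathcal L_{\mathcal H}$ belongs to a known class $\mathcal C$. For known $G,B\ge0$, set
$$\sigma[v]=(G^2+B^2\|v\|^2)^{1/2},\qquad \sigma(x)=\sigma[\nabla\mathcal L_{\mathcal H}(x)].$$

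**Assumption 2.1 (Heterogeneity).** For every $x$, the covariance matrix of $(\nabla\mathcal L_i(x))_{i\in\mathcal H}$ is at most $\sigma(x)^2I$.

The usual $(G,B)$-heterogeneity bounds the trace of this matrix, so it implies Assumption 2.1. The operator-norm form is the one used for dimension-independent errors in [GDH26, Appendix B.2]. We assume nothing else about the individual losses.

In each round, the server broadcasts a point $x$. Each honest client returns a vector $g_i$ with
$$\|g_i-\nabla\mathcal L_i(x)\|\le\xi\,\sigma(x),$$
and the other clients return arbitrary vectors. The parameter $\xi\in[0,1]$ models worst-case rounding. Our upper bounds allow $\xi=0$. Our lower bounds allow any $\xi>0$, once $n$ is large enough.

An *anonymous* server sees the multiset of messages in each round. An *identified* server also sees their senders. Both have unlimited memory. All algorithms in this paper are deterministic.

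**Definition 2.2 (Complexities).** An *$\eta$-oracle* for $\mathcal L$ answers a query $x$ with any vector $g$, chosen adaptively, such that
$$\|g-\nabla\mathcal L(x)\|^2\le\eta\,\sigma[\nabla\mathcal L(x)]^2.$$
Let $Q(\eta,\varepsilon)$ be the least number of such queries that suffices to output $\hat x$ with $\|\nabla\mathcal L(\hat x)\|\le\varepsilon$, for every $\mathcal L\in\mathcal C$. Let $R_{\rm an}(\varepsilon)$ and $R_{\rm id}(\varepsilon)$ be the least numbers of rounds in which an anonymous and an identified server can guarantee $\|\nabla\mathcal L_{\mathcal H}(\hat x)\|\le\varepsilon$.

The reduction of [GDH26] applies a robust aggregator $F$ to the messages and obtains
$$\|F(g_1,\dots,g_n)-\nabla\mathcal L_{\mathcal H}(x)\|^2\le\nu\,\sigma(x)^2. \tag{1}$$
Indeed, suppose the squared distance from $F$ to the honest mean is at most $\nu_0$ times the operator norm of the honest covariance. Then (1) holds with $\sqrt\nu=(1+\xi)\sqrt{\nu_0}+\xi$. For $\rho\le1/4$, there are permutation-invariant rules with $\nu_0=O(\rho)$ [AGG+23b]. Under the trace assumption, any $(f,\nu_0)$-robust rule of [AFG+23] can be used.

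We use $F$ only through (1), and take $\nu\ge\rho$. Gradient descent converges when $\alpha:=\nu B^2<1$ [GDH26]. Under this condition, define
$$A=\frac{1+\sqrt\alpha}{1-\sqrt\alpha},\qquad \Lambda=3A(2+\sqrt\nu).$$

**Hardness.** Even for quadratics, no server can guarantee a gradient norm below order $\sqrt\rho\,G$, and no guarantee is possible when $\rho>1/(2+B^2)$ [AGG+23a].

### 2.2 Reduction to an Oracle with an Error Budget

Call $\mathcal C$ *mixture-closed* if, for all points $x_1,\dots,x_t$, the set
$$\{(\nabla\mathcal L(x_1),\dots,\nabla\mathcal L(x_t)):\mathcal L\in\mathcal C\}$$
is closed and convex. Its members need not be convex functions. The $L$-smooth functions form such a class. So do the subclasses obtained by imposing convexity, strong convexity, a Lipschitz Hessian, similarity to a proxy, or a bound on the initial gradient or gap. Closedness follows in each case from the Arzelà–Ascoli theorem.

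The server will use the most uniform weights on the clients under which the *entire history* looks like that of a function in $\mathcal C$.

> **Algorithm 1: Maximum-entropy oracle.** On the $t$-th query $x_t$:
>
> 1. Collect the messages $g_{i,t}$. Set $y_t=F(g_{1,t},\dots,g_{n,t})$ and
> $$r_t=\frac{\sigma[y_t]}{1-\sqrt\alpha},\qquad D_t=\{v:\|v-y_t\|^2\le\nu\,\sigma[v]^2\}.$$
> 2. Call a pair $(w,\mathcal L)$ *feasible* if $w$ is a probability vector on the clients, $\mathcal L\in\mathcal C$, and for every $s\le t$,
> $$\nabla\mathcal L(x_s)\in D_s,\qquad \Big\|\sum_iw_ig_{i,s}-\nabla\mathcal L(x_s)\Big\|\le\xi r_s,$$
> $$\sum_iw_i(g_{i,s}-y_s)(g_{i,s}-y_s)^\top\preceq(2+\sqrt\nu)^2r_s^2\,I.$$
> 3. Choose a feasible pair $(w_t,\tilde{\mathcal L}_t)$ minimizing $\mathrm{KL}(w\,\|\,\mathbf 1/n)$.
> 4. Return a gradient, an error scale and a clock:
> $$\hat g_t=\nabla\tilde{\mathcal L}_t(x_t),\qquad e_t=3(2+\sqrt\nu)\sqrt\rho\,r_t,\qquad \tau_t=\frac{\mathrm{KL}(w_t\,\|\,\mathbf 1/n)}{2\rho}.$$

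For smooth convex functions, the interpolation inequalities of [THG17] turn Step 3 into a convex program of size polynomial in $n,d,t$.

**Theorem 2.3 (Error budget).** Let $\mathcal C$ be mixture-closed and $\alpha<1$. Algorithm 1 is well defined and has the following properties.

1. The clock satisfies $0\le\tau_1\le\tau_2\le\dots\le1$.
2. For all $s\le t$,
$$\|\hat g_s-\nabla\tilde{\mathcal L}_t(x_s)\|\le\big(\sqrt{\tau_t-\tau_s}+\xi/\sqrt\rho\big)\,e_s. \tag{2}$$
3. For $s\le t$, the vectors $\hat g_s$, $\nabla\tilde{\mathcal L}_t(x_s)$ and $\nabla\mathcal L_{\mathcal H}(x_s)$ lie in $D_s$. All $v,v'\in D_s$ satisfy
$$e_s\le\Lambda\sqrt\rho\,\sigma[v],\qquad \|v'\|\le A\big(\|v\|+2\sqrt\nu\,G\big). \tag{3}$$

The proof is in Appendix A. The adversary can still make the server optimize a wrong function $\tilde{\mathcal L}_t$, and (3) bounds the resulting damage. But by (2), making the answers inconsistent with every function in the class uses up a budget that is never replenished.

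Several ingredients have precedents. Weights with a covariance constraint come from robust mean estimation [DKK+19], and entropy projection onto all past constraints comes from boosting [KW99]. Kerger et al. [KMJB24] explain an algorithm's transcript by a surrogate instance. They start from a single inexact oracle for values and gradients, and their error grows with the number of queries.

### 2.3 First Consequence: Black-Box Error Reduction

**Theorem 2.4.** Let $\mathcal C$ be mixture-closed and $\alpha<1$. For every integer $k\ge1$ with $\xi^2\le\rho/k$,
$$R_{\rm id}\big(A(\varepsilon+2\sqrt\nu\,G)\big)\le k\,\big(Q(4\Lambda^2\rho/k,\ \varepsilon)+1\big).$$

*Proof.* Take an oracle method attaining the query bound. Run it on the answers of Algorithm 1, and query its output as well. If invalid answers prevent it from producing an output within its query bound, use an arbitrary output.

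Accept the run if the clock advanced by at most $1/k$ between its first and last rounds. Otherwise restart the method, while Algorithm 1 keeps its history. The total advance is at most one, so one of the first $k$ runs is accepted.

Let $t$ be the last round of that run. By (2) and (3), each of its answers satisfies
$$\|\hat g_s-\nabla\tilde{\mathcal L}_t(x_s)\|\le2\Lambda\sqrt{\rho/k}\;\sigma[\nabla\tilde{\mathcal L}_t(x_s)].$$
The run is thus a valid execution on $\tilde{\mathcal L}_t\in\mathcal C$. Hence $\|\nabla\tilde{\mathcal L}_t(x_t)\|\le\varepsilon$, and (3) concludes. ∎

In particular, a method that tolerates only inverse-polynomial gradient errors tolerates a constant fraction of Byzantine clients, with polynomial overhead, whenever $\alpha$ is bounded away from one.

## 3 A Converse to the Reduction

### 3.1 Simulating Byzantine Clients

**Theorem 3.1.** There is an absolute constant $c_0\in(0,1/9]$ with the following property. Let $\mathcal C$ be any class of $C^1$ functions, and suppose $\rho B^2\le1$ and $\xi^2\ge d/n$.

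1. If $f\ge2d$, then $Q(c_0\rho,\varepsilon)\le R_{\rm an}(\varepsilon)$.
2. If $R_{\rm id}(\varepsilon)\le T$ for an integer $T\ge1$, and $f\ge2dT$, then $Q(c_0\rho/T,\varepsilon)\le T$.

The proof is in Appendix B. The simulator must create client messages without knowing the direction of the oracle's error. It surrounds the oracle's answer with pairs of opposite messages, arranged so that any admissible error can be explained afterwards by declaring one message of each pair Byzantine. Anonymous pairs can be reused in every round. With identities, the simulator uses fresh pairs in each round.

Finite precision matters here. With $\xi=0$, the true gradient is one of finitely many subset averages, and an inexact oracle provides no such list.

### 3.2 Characterization of the Round Complexity

Define
$$T^*=\min\{T\ge1:\ Q(\rho/T,\varepsilon)\le T\}.$$
This quantity refers only to inexact oracles.

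**Corollary 3.2.** There are absolute constants $c,C>0$ such that the following holds when $\rho\le1/4$ and $\rho B^2\le c$.

1. **Anonymous clients.** For every class $\mathcal C$, if $d/n\le\xi^2\le\rho/2$, then
$$Q(c\rho,\varepsilon)\le R_{\rm an}(\varepsilon)\le Q(C\rho,\varepsilon).$$
2. **Identified clients.** For every mixture-closed class, if $\varepsilon\ge\sqrt\rho\,G$ and $d/n\le\xi^2\le c\rho/T^*$, then
$$R_{\rm id}(\varepsilon)\ge cT^*-1,\qquad R_{\rm id}(C\varepsilon)\le C\,(T^*)^2.$$

*Proof.* We can take $\nu=O(\rho)$, so that $\alpha\le1/2$ and $\Lambda=O(1)$. In the first part, the condition on $\xi$ gives $f\ge2d$. Apply Theorem 3.1 and (1).

For the upper bound in the second part, apply Theorem 2.4 with $k=\lceil4\Lambda^2T^*\rceil$. For the lower bound, let $T=\max(R_{\rm id}(\varepsilon),1)$. We may assume $T<T^*$. The condition on $\xi$ then gives $f\ge2dT$, and Theorem 3.1 gives $T^*\le\lceil T/c_0\rceil$. ∎

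## 4 Acceleration with and without Identities

For the rest of the paper, $\mathcal L_{\mathcal H}$ is $\mu$-strongly convex and $L$-smooth. As in [GDH26], the server may know a proxy $\hat{\mathcal L}$ such that $\mathcal L_{\mathcal H}-\hat{\mathcal L}$ is $\Delta$-smooth, with $\mu\le\Delta\le L$. Without a proxy, take $\hat{\mathcal L}=0$ and $\Delta=L$.

The earlier bounds in the table lose all acceleration when $\alpha$ is constant.

| Work | Server | Rounds per halving | Condition |
|---|---|---|---|
| Gradient descent [GDH26] | anonymous | $\kappa$ | $\alpha<1$ |
| [GDH26, VTG26] | anonymous | $\sqrt\kappa+\alpha\kappa$ | $\alpha$ below a constant |
| [TPKO26], with $G=0$ | anonymous | $\sqrt\kappa+\alpha\kappa$ | $\alpha<1$ |
| [GDH26], with a proxy | anonymous | $\sqrt{\Delta/\mu}+\alpha\Delta/\mu$ | $\alpha\lesssim\Delta^2/L^2$ |
| **Theorem 4.1** | identified | $\sqrt{\Delta/\mu}\ \mathrm{polylog}\,\kappa$ | $\alpha<1$ |

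*Table 1. Constants, including factors depending on $1-\alpha$, are omitted.*

### 4.1 Acceleration with Identities

**Theorem 4.1.** Let $\alpha<1$. There are $c,C>0$, depending only on $\Lambda$, such that the following holds when $\xi^2\le c\rho\sqrt{\mu/\Delta}$. For every $x_0$ and $\varepsilon\in(0,1)$, an identified server finds $\hat x$ with
$$\|\nabla\mathcal L_{\mathcal H}(\hat x)\|\le\varepsilon\|\nabla\mathcal L_{\mathcal H}(x_0)\|+9A\sqrt\nu\,G$$
in at most
$$C\sqrt{\Delta/\mu}\;(1+\log\kappa)^{O(1)}\log(2/\varepsilon)$$
rounds. The exponent of the logarithm is absolute.

For $\alpha$ bounded away from one, the asymptotic error in function value is $O(\nu G^2/\mu)$. This is the optimal order when $\nu=O(\rho)$.

The proof, in Appendix C, uses (2) on windows of every length. The method is a hierarchy of proximal subproblems. Short subproblems are fragile but cheap to repeat. Long ones are expensive, but disrupting them takes a large part of the adversary's budget.

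### 4.2 A Lower Bound without Identities

**Corollary 4.2 (Separation).** Let $G=0$, $0<\rho B^2\le1$ and $\kappa\ge4$. Let $\mathcal C$ consist of the $\mu$-strongly convex $L$-smooth functions with $\|\nabla\mathcal L(0)\|\le1$. If $d\ge\kappa\log\kappa+6$ and $d/n\le\xi^2\le\rho/2$, then
$$R_{\rm an}(\kappa^{-2})\ge\tfrac13\,\kappa^{\frac12+\frac{B\sqrt{c_0\rho}}{2\pi}}\log\kappa.$$
If also $\alpha<1$ and $\xi^2\le c\rho/\sqrt\kappa$, then, with the constants of Theorem 4.1,
$$R_{\rm id}(\kappa^{-2})\le C\sqrt\kappa\,(1+\log\kappa)^{O(1)}.$$

The proof is in Appendix D. The lower bound covers every deterministic method that accesses the messages through permutation-invariant aggregation. Improving the aggregator cannot remove it.

## 5 Conclusion

An anonymous Byzantine system has the power of an inexact oracle at error level $\Theta(\rho)$. With identities, the relevant level for a $T$-round method is $\rho/T$, up to a polynomial change in $T$. Inexact oracles therefore describe both models, at different accuracies, and the difference decides whether Nesterov's rate is available.

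**Limitations.** The results concern deterministic algorithms and clients that return gradients. The converse uses many clients, positive rounding error and nonconvex local losses. It also uses the operator-norm assumption: under the trace assumption, the same construction loses a factor $d$ in the error level. The upper bounds hold in the original setting of [GDH26], but their constants are large and the server stores the full history. We do not know whether the square in Corollary 3.2 is necessary.

## A Proof of Theorem 2.3

**The sets $D_s$.** Since $\alpha<1$, the function $v\mapsto\|v-y_s\|^2-\alpha\|v\|^2$ is strongly convex. Thus $D_s$ is compact and convex.

The map $\sigma[\cdot]$ is $B$-Lipschitz, so $|\sigma[v]-\sigma[y_s]|\le\sqrt\alpha\,\sigma[v]$ on $D_s$. Therefore
$$\sigma[v]\le r_s\le A\,\sigma[v]\qquad(v\in D_s). \tag{4}$$
This gives the first inequality in (3). The second follows from
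$$\|v-v'\|\le\sqrt\nu\,(\sigma[v]+\sigma[v'])\le2\sqrt\nu\,G+\sqrt\alpha\,(\|v\|+\|v'\|).$$

**Feasibility.** Let $w^*$ be uniform on $\mathcal H$. By (1), $\nabla\mathcal L_{\mathcal H}(x_s)\in D_s$, so $\sigma(x_s)\le r_s$ by (4). The honest mean is thus within $\xi r_s$ of $\nabla\mathcal L_{\mathcal H}(x_s)$. For every unit vector $u$, Minkowski's inequality gives
$$\Big(\sum_iw_i^*\langle u,g_{i,s}-y_s\rangle^2\Big)^{1/2}\le(\xi+1+\sqrt\nu)\,\sigma(x_s)\le(2+\sqrt\nu)\,r_s.$$
Hence $(w^*,\mathcal L_{\mathcal H})$ is feasible in every round.

Let $W_t$ be the set of weights that occur in a feasible pair at round $t$. It is the projection of a compact convex set of weights and gradient lists. So it is compact, convex and nonempty, and Step 3 has a solution. The memberships in part 3 follow.

Since $W_{t+1}\subseteq W_t$, the clock is nondecreasing. It is at most one because
$$\mathrm{KL}(w^*\,\|\,\mathbf 1/n)=\log\frac n{n-f}\le2\rho.$$

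**Comparing two rounds.** Fix $s\le t$, and write $w=w_s$ and $w'=w_t$. Both lie in $W_s$, and $w$ minimizes the relative entropy there. The Pythagorean inequality for entropy projections [Csi75] gives
$$\mathrm{KL}(w'\|w)\le\mathrm{KL}(w'\|\mathbf 1/n)-\mathrm{KL}(w\|\mathbf 1/n)=2\rho(\tau_t-\tau_s).$$
By Jensen's inequality,
$$\mathrm{KL}(w'\|w)\ge-2\log\sum_i\sqrt{w_iw_i'}\ge\sum_i\big(\sqrt{w_i}-\sqrt{w_i'}\big)^2.$$

For a unit vector $u$, let $a_i=\langle u,g_{i,s}-y_s\rangle$. Both weights satisfy the covariance constraint of round $s$. By Cauchy–Schwarz,
$$\begin{aligned}\Big|\sum_i(w_i-w_i')a_i\Big|^2&\le\sum_i\big(\sqrt{w_i}-\sqrt{w_i'}\big)^2\cdot2\sum_i(w_i+w_i')a_i^2\\&\le8\rho(2+\sqrt\nu)^2r_s^2(\tau_t-\tau_s)\le e_s^2(\tau_t-\tau_s).\end{aligned}$$
So the two weighted means of the round-$s$ messages are within $e_s\sqrt{\tau_t-\tau_s}$ of each other. They are within $\xi r_s$ of $\hat g_s$ and of $\nabla\tilde{\mathcal L}_t(x_s)$, respectively. Since $2\xi r_s\le\xi e_s/\sqrt\rho$, this proves (2). ∎

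## B Proof of Theorem 3.1

We use Kashin's theorem [Kas77]: there is an absolute $c_K\in(0,1]$ such that, for $m\ge2d$, some $d$-dimensional subspace of $\mathbb R^m$ satisfies $\|z\|_1\ge c_K\sqrt m\,\|z\|$. The next lemma rounds the resulting Kashin representation [LV10].

**Lemma B.1.** For $m\ge2d$, there are $\phi_1,\dots,\phi_m\in\mathbb R^d$ with $\sum_j\phi_j\phi_j^\top=I$ such that every $z$ with $\|z\|\le c_K\sqrt m$ is within $\sqrt d$ of a sum $\sum_js_j\phi_j$ with $s_j\in\{-1,1\}$.

*Proof.* Take the rows of a matrix whose columns form an orthonormal basis of Kashin's subspace. The set $\{\sum_jt_j\phi_j:t\in[-1,1]^m\}$ has support function $\sum_j|\langle\phi_j,u\rangle|\ge c_K\sqrt m\,\|u\|$. It therefore contains $z$.

Choose a vertex $t$ of the polytope of representations of $z$. At most $d$ of its coordinates lie in $(-1,1)$. Rounding them to the nearest sign changes $t$ by at most $\sqrt d$ in norm, and changes the sum by no more. ∎

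Set $c_0=c_K^2/18$. In the anonymous case, let $m=f$ and $\eta=c_0\rho$. In the identified case, let $m=\lfloor f/T\rfloor$ and $\eta=c_0\rho/T$. In both cases,
$$m\ge2d,\qquad 9n\eta\le c_K^2m,\qquad \eta B^2\le1/9.$$

**The simulation.** We are given a robust server and an $\eta$-oracle for an unknown $\mathcal L\in\mathcal C$. When the server broadcasts a new point $x_t$, query the oracle, obtain $g_t$, and set $a_t=\sigma[g_t]/2$. Give the server the $2m$ messages
$$g_t\pm a_t\sqrt{n-f}\,\phi_j\qquad(1\le j\le m)$$
and $n-2m$ copies of $g_t$.

In the identified case, fix $T$ disjoint groups of $m$ pairs of clients in advance. Group $t$ sends the paired messages of round $t$. If the server repeats a point, replay the earlier messages. Finally, return the server's output.

It remains to show that this transcript is a legal execution on an instance with honest loss $\mathcal L$. The server's guarantee then applies, since the server is deterministic.

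**The honest messages.** Write $\sigma(x)=\sigma[\nabla\mathcal L(x)]$. The oracle guarantee gives
$$\sigma(x_t)/3\le a_t\le2\sigma(x_t)/3.$$
If $\sigma(x_t)=0$, all messages equal the true gradient and any signs will do. Otherwise,
$$z_t=\sqrt{n-f}\,\big(\nabla\mathcal L(x_t)-g_t\big)/a_t$$
has norm at most $3\sqrt{n\eta}\le c_K\sqrt m$. Choose signs for $z_t$ by Lemma B.1. In each pair, declare the message with the chosen sign honest and the other Byzantine.

In the anonymous case, all the unpaired messages are honest too. Assign the $n-f$ honest messages of each new point to a fixed set $\mathcal H$, in any order.

In the identified case, the signs determine one Byzantine client in each pair, with arbitrary choices in unused groups. Declare $f-Tm$ further clients, outside the groups, Byzantine. This also gives a fixed set $\mathcal H$ of size $n-f$.

In both cases, the honest messages have a mean $\bar g_t$ satisfying
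$$\|\bar g_t-\nabla\mathcal L(x_t)\|\le a_t\sqrt{d/(n-f)}\le\sigma(x_t)\sqrt{d/n}\le\xi\,\sigma(x_t). \tag{5}$$
Their second moment about $g_t$ is $a_t^2I$, so their covariance satisfies $\Sigma_t\preceq a_t^2I$.

**The local losses.** Choose $r>0$ such that the balls of radius $r$ around the distinct query points are disjoint, and $\sigma(x)\ge2\sigma(x_t)/3$ on the ball around $x_t$.

Let $\psi(z)=p(\|z\|)\,z/\|z\|$, where $p$ is smooth, equals the identity near zero, vanishes beyond $r/2$, and satisfies $|p'|\le1$. Then $\psi$ is smooth, $D\psi(0)=I$ and $\|D\psi\|_{op}\le1$. Summing over the distinct query points, define
$$\mathcal L_i(x)=\mathcal L(x)+\sum_t\langle g_{i,t}-\bar g_t,\ \psi(x-x_t)\rangle\qquad(i\in\mathcal H).$$

These losses average to $\mathcal L$. On the ball around $x_t$, their gradients have covariance $D\psi^\top\Sigma_tD\psi\preceq a_t^2I\preceq\sigma(x)^2I$. Elsewhere the covariance is zero. So Assumption 2.1 holds. Finally,
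$$g_{i,t}-\nabla\mathcal L_i(x_t)=\bar g_t-\nabla\mathcal L(x_t),$$
which is a permitted rounding error by (5). ∎

## C Proof of Theorem 4.1

Run Algorithm 1 with the class of convex $L$-smooth functions $\mathcal L$ for which $\mathcal L-\hat{\mathcal L}$ is $\Delta$-smooth. A *reply* is the triple $(x,\hat g,e)$ of one round.

The method combines the accelerated proximal scheme of [MS13] with increasing regularization, as in [All18, LOZ23]. Its innermost step is the proxy step of [GDH26]. Relative errors are absorbed by a squared-gradient term, as they are in that paper.

### C.1 The Method

Set
$$b=2^{20},\qquad m_j=\frac{\mu\,b^j}{8A},\qquad \theta_j=\frac{4^{-j}}{4A\Lambda},\qquad K=\lceil\log_4(40\kappa)\rceil.$$
Let $J$ be the first index with $m_J\ge16\Delta$. For $j<J$, set
$$j'=\min\big(J,\ j+1+\lfloor j/2\rfloor\big),\qquad N_j=500\,b^{1+(j'-j)/2}.$$
Also set $N_J=200$.

> **Algorithm 2: $\mathrm{Solve}_j(q,\bar x)$**, for a quadratic $q$ with Hessian $m_jI$.
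>
> For a reply $(x,\hat g,e)$, write $\hat u=\hat g+\nabla q(x)$. Repeat the attempt below. As soon as a reply obtained by this call satisfies
> $$\|\hat u\|\le\tfrac18m_j\|x-\bar x\|+\theta_je, \tag{6}$$
> return it. An attempt that ends without such a reply *fails*.
>
> **Attempt for $j=J$.** Query $x^0=\bar x,x^1,\dots,x^K$, where
> $$x^{\ell+1}=\arg\min_x\big\{\hat{\mathcal L}(x)+q(x)+\langle\hat g^\ell-\nabla\hat{\mathcal L}(x^\ell),x\rangle\big\}.$$
>
> **Attempt for $j<J$.** For $i>j$, write
> $$\mathrm{Prox}_i(y)=\mathrm{Solve}_i\big(q+\tfrac{m_i-m_j}2\|\cdot-y\|^2,\ y\big).$$
> Let $\lambda=m_{j'}-m_j$, $a_\ell=\ell/(8\lambda)$, $S_\ell=\ell(\ell+1)/(16\lambda)$ and $x^0=z^0=\bar x$.
>
> 1. For $\ell=1,\dots,N_j$: set $y^\ell=(S_{\ell-1}x^{\ell-1}+a_\ell z^{\ell-1})/S_\ell$, obtain a reply at $x^\ell$ from $\mathrm{Prox}_{j'}(y^\ell)$, and set $z^\ell=z^{\ell-1}-a_\ell\hat u^\ell$.
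> 2. Obtain a last reply from $\mathrm{Prox}_{j+1}(x^{N_j})$.

The minimization at level $J$ is strongly convex, since $\hat{\mathcal L}+\frac\Delta2\|\cdot\|^2$ is convex and $m_J\ge16\Delta$.

### C.2 Every Failure Advances the Clock

Let $F_j=8N_j/\theta_j^2$. Below, $C$ denotes constants depending only on $\Lambda$. The definitions give
$$F_j\le C\,2^{-j}b^{j/2},\qquad b^{J/2}\le C\sqrt{\Delta/\mu}. \tag{7}$$
The hypothesis on $\xi$, with $c$ small enough, therefore ensures $\xi^2/\rho\le1/F_j$ for every $j$.

**Lemma C.1.** Between the first and last rounds of a failed attempt at level $j$, the clock advances by more than $1/F_j$.

*Proof.* Suppose it advances by at most $1/F_j$. Let $t$ be the last round of the attempt, and set $h=\tilde{\mathcal L}_t+q$. This function is $m_j$-strongly convex. Let $x^*$ be its minimizer, and put
$$R=\|\bar x-x^*\|,\qquad \beta=(2N_j)^{-1/2}\le1/20.$$

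Every reply obtained by the attempt violates (6), so $\theta_je<\|\hat u\|$. With $u=\nabla h(x)$, inequality (2) gives
$$\|u-\hat u\|\le2F_j^{-1/2}e=\beta\theta_je\le\beta\|\hat u\|. \tag{8}$$

It suffices to find a reply with
$$\|\hat u\|\le m_jR/10. \tag{9}$$
Indeed, strong convexity and (8) give $R\le\|x-\bar x\|+2\|\hat u\|/m_j$. Then (9) implies $\|\hat u\|\le m_j\|x-\bar x\|/8$, which contradicts failure.

**Level $J$.** The optimality condition for $x^{\ell+1}$ gives
$$\hat u^{\ell+1}=\big(\hat g^{\ell+1}-\nabla\hat{\mathcal L}(x^{\ell+1})\big)-\big(\hat g^\ell-\nabla\hat{\mathcal L}(x^\ell)\big).$$
By strong convexity and (8), $\|x^{\ell+1}-x^\ell\|\le2(\|\hat u^\ell\|+\|\hat u^{\ell+1}\|)/m_J$. Similarity and (8) then give
$$\|\hat u^{\ell+1}\|\le\Big(\frac{2\Delta}{m_J}+\beta\Big)\big(\|\hat u^\ell\|+\|\hat u^{\ell+1}\|\big)\le\frac15\big(\|\hat u^\ell\|+\|\hat u^{\ell+1}\|\big).$$
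Thus $\|\hat u^{\ell+1}\|\le\|\hat u^\ell\|/4$. Since $\|\hat u^0\|\le2(L+m_J)R\le4\kappa m_JR$, the reply at $x^K$ satisfies (9).

**Levels $j<J$: one proximal call.** Consider a reply from $\mathrm{Prox}_i(y)$, and set $p=(m_i-m_j)(y-x)$. We have $m_i\le2(m_i-m_j)$ and $\theta_i\le\theta_j/4$. The stopping condition of the inner call therefore gives
$$\|\hat u-p\|\le\tfrac14\big(\|p\|+\|\hat u\|\big).$$
Hence $\|p\|\le\frac53\|\hat u\|$ and $\langle\hat u,p\rangle\ge\frac13\|\hat u\|^2$. Using (8),
$$\langle u,y-x\rangle\ge\frac{\|\hat u\|^2}{4(m_i-m_j)}. \tag{10}$$

**The accelerated loop.** Define
$$\Phi_\ell=S_\ell\big(h(x^\ell)-h(x^*)\big)+\tfrac12\|z^\ell-x^*\|^2.$$
By convexity, the first term increases at step $\ell$ by at most
$$S_{\ell-1}\langle u^\ell,x^\ell-x^{\ell-1}\rangle+a_\ell\langle u^\ell,x^\ell-x^*\rangle=S_\ell\langle u^\ell,x^\ell-y^\ell\rangle+a_\ell\langle u^\ell,z^{\ell-1}-x^*\rangle.$$
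The second term increases by $-a_\ell\langle\hat u^\ell,z^{\ell-1}-x^*\rangle+\frac12a_\ell^2\|\hat u^\ell\|^2$. Since $S_\ell/(4\lambda)\ge a_\ell^2$, inequalities (8) and (10) yield
$$\Phi_\ell-\Phi_{\ell-1}\le-\tfrac12a_\ell^2\|\hat u^\ell\|^2+\beta a_\ell\|\hat u^\ell\|\,\|z^{\ell-1}-x^*\|\le\beta^2\Phi_{\ell-1}.$$
As $\Phi_0=R^2/2$ and $\beta^2N_j=1/2$, we get $\Phi_{N_j}\le R^2$. Strong convexity now gives
$$\|x^{N_j}-x^*\|\le\frac{\sqrt{32\lambda/m_j}}{N_j}\,R\le\frac R{80b}.$$

**The last reply.** Apply (10) with $i=j+1$, and use $\langle u,x-x^*\rangle\ge0$:
$$\frac{\|\hat u\|^2}{4bm_j}\le\langle u,x^{N_j}-x\rangle\le\langle u,x^{N_j}-x^*\rangle\le\frac{2\|\hat u\|R}{80b}.$$
This is (9). ∎

Attempts at the same level occupy disjoint intervals of rounds. So at most $F_j$ attempts fail at level $j$ during the *entire* execution. By downward induction on $j$, every call terminates.

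### C.3 Convergence and Number of Rounds

Starting from $\bar x=x_0$, repeatedly replace $\bar x$ by the point $x$ returned by $\mathrm{Solve}_0(\frac{m_0}2\|\cdot-\bar x\|^2,\bar x)$. Write $\Gamma=\|\nabla\mathcal L_{\mathcal H}(x)\|$ and $\bar\Gamma=\|\nabla\mathcal L_{\mathcal H}(\bar x)\|$. Condition (6), strong convexity and (3) give, respectively,
$$\|\hat g\|\le2m_0\|x-\bar x\|+\theta_0e,\qquad\|x-\bar x\|\le\frac{\Gamma+\bar\Gamma}\mu,\qquad e\le\Lambda(\sqrt\nu\,G+\Gamma).$$
The second inequality in (3) then gives
$$\Gamma\le\tfrac14(\Gamma+\bar\Gamma)+\tfrac14(\sqrt\nu\,G+\Gamma)+2A\sqrt\nu\,G.$$
Thus $\Gamma\le\bar\Gamma/2+\frac92A\sqrt\nu\,G$, and $k=\lceil\log_2(1/\varepsilon)\rceil$ outer calls reach the stated accuracy.

To count rounds, set $T_J=K+1$ and $T_j=N_jT_{j'}+T_{j+1}$. This bounds the rounds of a level-$j$ attempt, excluding those in failed attempts nested inside it. Charge each round to the innermost failed attempt containing it, or to its outer call if there is none. The total is at most
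$$kT_0+\sum_{j=0}^JF_jT_j. \tag{11}$$

Let $D(j)$ be the number of applications of $j\mapsto j'$ needed to reach $J$. It is nonincreasing in $j$, and $D(j')=D(j)-1$. Downward induction gives
$$T_j\le(K+1)(1000b)^{D(j)}\,b^{(J-j)/2},$$
since each term of the recurrence is at most half of this bound.

Until the cap $J$ is reached, $j'+1\ge\frac32(j+1)$. Hence $D(0)\le1+\log_{3/2}(J+1)$, and $(1000b)^{D(0)}$ is polynomial in $J+1\le C(1+\log\kappa)$. By (7), the total (11) is at most
$$Ck\sqrt{\Delta/\mu}\,(1+\log\kappa)^{O(1)}.\qquad∎$$

## D Proof of Corollary 4.2

The upper bound is Theorem 4.1 with $\Delta=L$. For the lower bound we use the following result.

**Theorem D.1 ([VG26, Theorem 4.1]).** Let $0<\delta<1$, $0<\mu<L$, $N\ge1$ and $R>0$. There are

- a $\mu$-strongly convex $L$-smooth quadratic $\varphi$ on $\mathbb R^{2N+2}$, whose minimizer $x^*$ has norm $R$, and
- an affine oracle $g(x)=M(x-x^*)$ with $\|g-\nabla\varphi\|\le\delta\|\nabla\varphi\|$,

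such that the $N$-th iterate of every linear-span method started at zero satisfies
$$\|x^N-x^*\|\ge R\Big(\frac{1-s}{1+s}\Big)^N,\qquad s=\Big(\frac{(1-\delta)\mu}{(1+\delta)L}\Big)^\gamma,\qquad\gamma=\frac\pi{2(\pi-\arcsin\delta)}.$$

We remove the span restriction by the classical rotation argument [NY83]. Take $\delta=B\sqrt{c_0\rho}$ and $R=1/L$.

Let $\mathcal K_j=\mathrm{span}\{g(0),\dots,M^{j-1}g(0)\}$. Every point of $\mathcal K_N$ is the $N$-th iterate of some span method, so the bound holds throughout $\mathcal K_N$. Also $\dim\mathcal K_j=j$ for $j\le N$. Otherwise one of these spaces would be invariant under the invertible matrix $M$, and would contain $x^*$. Choose orthonormal coordinates in which $\mathcal K_j$ is spanned by the first $j$ basis vectors.

For a matrix $U$ with orthonormal columns $u_1,\dots,u_{2N+2}\in\mathbb R^d$, define
$$\varphi_U(x)=\varphi(U^\top x)+\tfrac\mu2\|(I-UU^\top)x\|^2,\qquad g_U(x)=Ug(U^\top x)+\mu(I-UU^\top)x.$$
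Then $\varphi_U\in\mathcal C$, and $g_U$ is a $c_0\rho$-oracle for it.

Consider any deterministic method with queries $x_1,\dots,x_N$. After its $t$-th query, choose $u_t$ orthogonal to $x_1,\dots,x_t$ and to the earlier columns. At the end, choose the remaining columns orthogonal also to the output $\hat x$. This is possible when $d\ge3N+3$.

We then have $U^\top x_t\in\mathcal K_{t-1}$. The answer $g_U(x_t)$ depends only on $u_1,\dots,u_t$, so the construction is consistent. Moreover, $U^\top\hat x\in\mathcal K_N$. Since $s\le\kappa^{-\gamma}\le1/2$,
$$\|\nabla\varphi_U(\hat x)\|\ge\mu\|U^\top\hat x-x^*\|\ge\kappa^{-1}\exp(-3N\kappa^{-\gamma}).$$
This exceeds $\kappa^{-2}$ whenever $N<\frac13\kappa^\gamma\log\kappa$. The assumed dimension suffices for every such $N$, since $\gamma\le1$. Therefore
$$Q(c_0\rho,\kappa^{-2})\ge\tfrac13\kappa^\gamma\log\kappa.$$
Finally $\gamma\ge\frac12+\frac\delta{2\pi}$, and Theorem 3.1 transfers the bound to anonymous servers. ∎
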